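\documentclass{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\F}{\mathbb F}

\begin{document}

\title{Gruppen secret sharing made simple\\
{\normalsize or}\\
why not share a checksum?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In $k$ out of $n$ gruppen secret sharing, $n$ people own independent, uniformly
random $s$-bit secrets. Any $k$ of them must be able to restore all secrets,
while fewer than $k$ must learn nothing about an outsider's secret, even when
told all the other secrets. Csirmaz proved that every share needs $(n-k)s$ bits,
and that this is enough for large $s$. We give a simpler proof of both
statements. The lower bound comes from a single inequality about guessing a
share. For the construction we compute one checksum of the secrets and hand it
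out by Shamir's scheme. This works whenever $2^s\ge n$; the original
construction needs $n(n-k+1)$ field elements.
\end{abstract}

\section{Introduction}

Suppose that $n$ colleagues agree to keep backups of one another's $s$-bit
passwords. A forgotten password should be restorable by any $k$ of the others,
but $k-1$ curious colleagues should find out nothing about it, no matter which
further passwords they get hold of. If each password is distributed separately
by Shamir's threshold scheme \cite{shamir}, everybody stores $(n-1)s$ bits for
the others. Csirmaz \cite{gruppen} named this problem \emph{gruppen secret
sharing}, and showed that for large $s$ the optimum is $(n-k)s$ bits.

Is there a plain reason for this number? There is: a group of $k$ lacks only
$n-k$ passwords, and a checksum of $(n-k)s$ bits fills in any $n-k$ missing
passwords. Since the \emph{same} checksum serves every group, there is just one
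thing to share.

Two lines of earlier work are relevant.
\begin{enumerate}
\item \emph{Sharing several secrets.} General models were studied in
\cite{msss,jackson}. The gruppen problem and its solution are from
\cite{gruppen}, preceded by \cite{simultaneous}; that is the only earlier proof
we know of. It gets the lower bound from Shannon inequalities, and its
construction places all secrets and all shares on one polynomial, of degree
below $k(n-k+1)$, evaluated at $n(n-k+1)$ points. Mutual backup of keys has
recently been considered in a different, computational model \cite{kate}.
\item \emph{Checksums.} Describing data by its syndrome for a receiver who has
side information is a classical idea, see Wyner \cite{wyner}. For the connection
between Shamir's scheme, Reed--Solomon codes and Vandermonde matrices see
\cite{kgh,mceliece}. Closest to our first step, Hineman and Blaum \cite{hineman}
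share a single secret by \emph{publishing} the Reed--Solomon syndrome of that
secret and the participants' random symbols. We use the same kind of syndrome,
but keep it hidden.
\end{enumerate}
Thus our tools are standard, and the theorem is Csirmaz's. Our contribution is
the reduction of the construction to one ordinary threshold sharing, which we
have not seen elsewhere, together with a shorter proof of the lower bound.

Section \ref{sec:defs} states the theorem and works out the smallest interesting
case. Section \ref{sec:bound} proves the lower bound. The choice of coalition
there is that of \cite{gruppen}, but the entropy calculus is replaced by a
guessing argument of a kind familiar from the one-time pad. (For bounds on
threshold schemes in terms of guessing probabilities see \cite{iwamoto}.)
Section \ref{sec:protocol} gives the construction, using nothing but the
invertibility of Vandermonde matrices. Section \ref{sec:dealer}, which the proof
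does not need, removes the dealer when the participants follow the protocol.

\section{The ``gruppen'' problem}\label{sec:defs}

Let $1\le k<n$; for $k=n$ there is nothing to share. The participants are
$1,\dots,n$, and their \emph{secrets} $s_1,\dots,s_n$ are independent, uniformly
random $s$-bit strings. A dealer, who sees the secrets and may toss coins, gives
participant $i$ a \emph{share} $h_i$ from some finite set. The \emph{data} of a
group consists of the secrets and the shares of its members.

\begin{definition}[\cite{gruppen}]
Such a \emph{$k$ out of $n$ gruppen secret sharing scheme} is
\begin{itemize}
\item \emph{sound} if the data of any $k$ participants determines all secrets;
\item \emph{perfect} if, for every group $B$ of at most $k-1$ participants and
every $i\notin B$, the secret $s_i$ is independent of the data of $B$ taken
together with all secrets $s_j$, $j\ne i$.
\end{itemize}
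\end{definition}

The size of a share can be measured by its length or, as in \cite{gruppen}, by
its Shannon entropy. The theorem holds in both senses.

\begin{theorem}[Csirmaz {\cite[Theorem 3]{gruppen}}]\label{thm:main}
a) Every share of a sound and perfect $k$ out of $n$ gruppen scheme has size at
least $(n-k)s$ bits.

b) If $2^s\ge n$, then there is a sound and perfect $k$ out of $n$ gruppen
scheme in which every share has size exactly $(n-k)s$ bits.
\end{theorem}

Before the proof, let us look at $n=3$ and $k=2$, with participants Alice, Bob
and Carol. Even if Bob is told Alice's secret, he can guess Carol's only with
probability $2^{-s}$. If he also guesses Alice's share, he can compute Carol's
secret. So the share is at least as hard to guess as a random $s$-bit string.

For the construction, let $c=s_1+s_2+s_3$ in the field with $2^s$ elements, where
$s\ge2$. Two participants who learn $c$ get the third secret by subtraction. The
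dealer fixes a field element $\omega\ne0,1$, picks $r$ at random, and hands out
\[
   r,\qquad r+c,\qquad r+\omega c .
\]
Any two of these reveal $c$, while each one alone is uniformly random whatever
the secrets are.

\section{No share can be shorter \dots}\label{sec:bound}

In general, a lucky guess of one share lets $k-1$ participants, who are told the
secret of its owner, name $n-k$ secrets about which they know nothing. Such luck
must be rare.

\begin{proof}[Proof of Theorem \ref{thm:main} a)]
Fix a participant $p$ and a possible value $h$ of her share. Split the others
into a group $B$ of size $k-1$ and a group $R$ of size $n-k$. Let $W$ be the data
of $B$ together with $s_p$. By soundness there are functions $\varphi_i$ with
$s_i=\varphi_i(W,h_p)$ for $i\in R$; on pairs that never occur, let them take
arbitrary $s$-bit values. Then
\[
  \Pr[\,h_p=h\,]\ \le\
  \Pr[\,s_i=\varphi_i(W,h)\text{ for all }i\in R\,]\ =\ 2^{-(n-k)s}.
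\]
Indeed, by perfectness each $s_i$, $i\in R$, is uniform given $W$ and all other
secrets, so each of the $n-k$ equalities has probability $2^{-s}$ given the
preceding ones. As no value of $h_p$ is more likely than $2^{-(n-k)s}$, both the
length and the entropy of $h_p$ are at least $(n-k)s$.
\end{proof}

\section{A (checksum) protocol}\label{sec:protocol}

Regard the secrets as elements of the field $\F$ of order $2^s\ge n$, and fix
distinct $x_1,\dots,x_n\in\F$. For any $m$ of these elements, the
\emph{Vandermonde matrix} with rows $(1,x_i,\dots,x_i^{m-1})$ is invertible,
because a nonzero polynomial of degree below $m$ cannot have $m$ roots.

\begin{proof}[Proof of Theorem \ref{thm:main} b)]
The dealer computes the checksum
\begin{equation}\label{eq:checksum}
   c=\sum_{i=1}^n s_i v_i\in\F^{n-k},
   \qquad\text{where } v_i=(1,x_i,\dots,x_i^{n-k-1}),
\end{equation}
and shares it by Shamir's method. That is, she picks fresh independent uniform
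vectors $r_0,\dots,r_{k-2}\in\F^{n-k}$ (none if $k=1$), and gives participant $i$
the $(n-k)s$-bit share
\begin{equation}\label{eq:share}
   h_i=r_0+x_ir_1+\dots+x_i^{k-2}r_{k-2}+x_i^{k-1}c .
\end{equation}

\emph{The scheme is sound.} Any $k$ participants can solve their equations
\eqref{eq:share}, a Vandermonde system, for $r_0,\dots,r_{k-2},c$. After they
substitute their own secrets, \eqref{eq:checksum} is a Vandermonde system for the
$n-k$ missing ones.

\emph{The scheme is perfect.} It suffices to consider groups of exactly $k-1$
participants. Fix the secrets, and hence $c$. The $k-1$ equations
\eqref{eq:share} of the group are now a Vandermonde system in
$r_0,\dots,r_{k-2}$, so each tuple of shares arises from exactly one choice of
these vectors. Thus the group's shares are uniform whatever the secrets are.
Given these shares the secrets are therefore still independent and uniform,
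which implies perfectness.

Finally, the entropy of a share is at most its length, and by part a) it is not
smaller.
\end{proof}

\section{How to dismiss the dealer}\label{sec:dealer}

Csirmaz \cite[Section 6]{gruppen} sets up his scheme without a dealer by having
every participant send $n-k$ field elements to each of the others. For the
checksum scheme one element is enough. We assume private channels and
participants who follow the protocol.

Participant $j$ makes an ordinary Shamir sharing of her own secret. She picks
independent uniform $\rho_{j,0},\dots,\rho_{j,k-2}\in\F$ and sends to each
participant $i$, herself included, the element
\[
   g_{j,i}=\rho_{j,0}+x_i\rho_{j,1}+\dots+x_i^{k-2}\rho_{j,k-2}+x_i^{k-1}s_j .
\]
Participant $i$ keeps only the checksum $h_i=\sum_j g_{j,i}v_j$ of what she has
received. This is \eqref{eq:share} with $r_t=\sum_j\rho_{j,t}v_j$. As the $v_j$
span $\F^{n-k}$, these $r_t$ are uniform, and they are independent of each other
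and of the secrets. So the shares have the right distribution.

The set-up leaks nothing to a group of $k-1$ participants. By the Vandermonde
argument above, the elements it receives from an outsider $j$ are uniform
whatever $s_j$ is, and all participants use independent randomness. Hence
everything the group sees is independent of the outsiders' secrets taken
together. In other words, an optimal scheme is obtained by sharing the secrets
one by one and letting everybody remember just a checksum.

\end{document}
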